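\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Exactness of a semidefinite programming bound for the\\ weighted maximum $k$-colorable subgraph problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the vertex-weighted version of the maximum $k$-colorable subgraph (M$k$CS) problem.
Barkel and Sotirov showed that a Semidefinite Programming (SDP) bound $\theta_k$ solves the unweighted problem on $k$-perfect graphs.
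For $k=1$ this is a theorem of Gr\"otschel, Lov\'asz and Schrijver, which holds for arbitrary weights.
We ask what remains of the weighted statement when $k\ge2$.
We first prove that $\theta_k$ is exact for all weights if and only if the graph satisfies the weighted Greene--Kleitman min-max equality.
The same method shows that a graph is totally perfect if and only if $\theta_k$ is an integer for every $k$ and every induced subgraph.
We then show that the weighted property is not implied by any bounded range of weights.
For all $k\ge 2$ and $W\ge1$, we construct totally perfect graphs on which $\theta_k$ is exact for all weights in $\{0,\dots,W\}$, while the M$k$CS problem with weights $1$ and $W+1$ is APX-hard.
In particular, the weights $1$ and $2$ already make the problem hard on totally perfect graphs.
Finally, we prove that $k$-perfect graphs satisfy $\chi\le\max\{\omega,k\}$.
We deduce that on these graphs $\theta_k$ underestimates the weight of the uncolored vertices by a worst-case factor of $k/2+O(1)$.
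\end{abstract}

\section{Introduction}
Given a graph with nonnegative vertex weights, the weighted maximum $k$-colorable subgraph (M$k$CS) problem asks for a heaviest set of vertices that induces a $k$-colorable subgraph.
For $k=1$ this is the maximum weight stable set problem.
Weights occur naturally in scheduling and register allocation, where the vertices are jobs or variables of unequal value \cite{Bentert,Carlisle}.

One line of work on the M$k$CS problem concerns min-max relations.
Greene and Kleitman~\cite{GK} and Greene~\cite{Greene} proved that the unweighted optimum equals the $k$-clique cover number in comparability graphs and in their complements.
Lov\'asz~\cite{Lovasz83} called a graph \emph{$k$-perfect} if this equality holds in all its induced subgraphs.
Graphs with this property for every $k$ are \emph{totally perfect}; further examples are line graphs of bipartite graphs~\cite{Lovasz83} and balanced graphs~\cite{Berge}.
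Cameron~\cite{Cameron} showed that a graph is box-perfect exactly when it stays totally perfect under repeated addition of adjacent and nonadjacent twins.
She also showed that balanced graphs need not be box-perfect, see \cite{Ding}.
Thus, it is known that adding twins can destroy the min-max equality.

A second line of work concerns the complexity of the problem on perfect graphs.
The unweighted problem is $\mathcal{NP}$-hard on these graphs for every fixed $k\ge2$ \cite{Addario,Ito}, and APX-hard for $k=2$ \cite{DeHaan}.
Fiorini et al.~\cite{Fiorini} approximate the minimum weight of the uncolored vertices of a perfect graph within a factor $(k+2)/2$.

A third line of work uses Semidefinite Programming (SDP).
Kuryatnikova, Sotirov and Vera~\cite{KSV} proposed a matrix-lifting bound, which we denote by $\theta_k$.
Barkel and Sotirov~\cite{BS} proved that $\theta_k$ never exceeds the $k$-clique cover number.
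Hence, the unweighted optimum of a $k$-perfect graph can be computed in polynomial time.
Carli Silva et al.~\cite{CCOT} studied weighted bounds of this type and the associated $k$-fold theta body.
Coutinho and Higino~\cite{CH} identified the weighted $\theta_k$ as the convexification of a generalized $\vartheta$-number.

For $k=1$, the theorem of Barkel and Sotirov is due to Gr\"otschel, Lov\'asz and Schrijver \cite{GLS84,GLS86}, and in that case more is true.
The SDP bound is exact for all weights on perfect graphs, and on no other graphs.
This suggests the following question, which to our knowledge has not been considered for $k\ge2$.
\emph{On which graphs is $\theta_k$ exact for all vertex weights, and what happens to the weighted problem on the remaining $k$-perfect graphs?}

\subsection{Main results and outline}
Our first result answers the first half of the question for every $k$ (Theorem~\ref{thm:exact}).
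The bound $\theta_k$ is exact for all weights if and only if the optimum equals the weighted $k$-clique cover number for all integer weights.
So whenever the SDP solves the weighted problem, its optimality can be certified by a family of cliques.
The proof also gives a converse of the unweighted theorem of \cite{BS} for $k=2$, for perfect graphs, and for total perfection (Theorem~\ref{thm:unweighted}).

Our second result separates this class from the $k$-perfect graphs (Theorem~\ref{thm:hard}).
For all $k\ge2$ and $W\ge1$, we construct totally perfect graphs on which the min-max equality holds for all weights in $\{0,\dots,W\}$, but on which the weights $1$ and $W+1$ make the problem APX-hard.
Moreover, no SDP of polynomial size describes their $k$-colorable subgraph polytopes.
The earlier hardness results \cite{Addario,DeHaan,Ito} concern unweighted instances, so by \cite{BS} they cannot hold on $k$-perfect graphs unless $\mathcal P=\mathcal{NP}$.

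Our third result measures what $\theta_k$ still achieves on weighted $k$-perfect graphs (Theorem~\ref{thm:gap}).
It estimates the minimum weight of the uncolored vertices within a factor $(k+2)/2$, and this factor cannot be lowered below $(k-1)/2$.
Since $k$-perfect graphs need not be perfect when $k\ge3$, the upper bound requires a structural result: every $k$-perfect graph satisfies $\chi\le\max\{\omega,k\}$ (Theorem~\ref{thm:chi}).

Section~\ref{sec:relax} introduces the weighted relaxations.
Sections~\ref{sec:exact}, \ref{sec:bounded} and~\ref{sec:gap} prove the three results in turn, and Section~\ref{sec:conclusion} lists the questions that remain open.

\subsection{Notation}
Throughout, $G=(V,E)$ is a simple graph on $n$ vertices and $k$ is a positive integer.
We write $\overline G$ for the complement of $G$, $G[S]$ for the subgraph induced by $S$, and $G-S$ for $G[V\setminus S]$.
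The stability, clique and chromatic numbers are $\alpha$, $\omega$ and $\chi$.
The all-ones vector is $e$, the all-ones matrix is $J$, and the indicator vector of $S$ is $\one_S$, with $\one_v:=\one_{\{v\}}$.
For a vector $x$ we put $x(S):=\sum_{v\in S}x_v$, and $\supp x$ is its support.
For a real number $t$ we put $t^+:=\max\{t,0\}$.
For a symmetric matrix $X$, we write $X\succeq0$ if it is positive semidefinite and $X\ge0$ if it is entrywise nonnegative.

\section{Weighted relaxations for the M$k$CS problem}\label{sec:relax}
We work with the following three subsets of $\R^V$:
\begin{align*}
P_k(G)&:=\operatorname{conv}\{\one_B: G[B]\text{ is $k$-colorable}\},\\
T_k(G)&:=\Big\{x=\diag(X):\ X_{ij}=0\ \ \forall\{i,j\}\in E,\ \ \hat X:=\begin{pmatrix}k&x^\top\\x&X\end{pmatrix}\succeq0,\ \ X\ge0,\ \ x\le e\Big\},\\
Q_k(G)&:=\{x\in[0,1]^V: x(K)\le k\text{ for every clique }K\}.
\end{align*}
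For $w\in\R_+^V$, let $\alpha_k(G,w)$, $\theta_k(G,w)$ and $\lambda_k(G,w)$ be the maxima of $w^\top x$ over $P_k(G)$, $T_k(G)$ and $Q_k(G)$, respectively.
Then $\theta_k(G,e)$ is the parameter $\theta_k(G)$ of \cite{BS}.

For a nonnegative vector $y$ indexed by the cliques, put $d_y(v):=\sum_{K\ni v}y_K$ and
\[
f_k(y,w):=k\sum_Ky_K+\sum_{v\in V}\big(w_v-d_y(v)\big)^+ .
\]
By linear programming duality, $\lambda_k(G,w)=\min_{y\ge0}f_k(y,w)$.
For $w\in\Z_+^V$, the \emph{weighted $k$-clique cover number} $\Psi_k(\overline G,w)$ is the same minimum taken over integer vectors $y$.
For $w=e$ it is the usual $k$-clique cover number $\min_{S\subseteq V}\{k\chi(\overline G-S)+|S|\}$.
We omit $w$ when $w=e$, and we omit the graph when it is clear from the context.

The next lemma collects known facts, cf.~\cite{BS,CCOT}.
A set in $\R^V_+$ is \emph{down-closed} if with $x$ it contains every $x'$ with $0\le x'\le x$.

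\begin{lemma}\label{lem:basic}
The sets $P_k\subseteq T_k\subseteq Q_k$ are compact, convex and down-closed, and $T_k=kT_1\cap[0,1]^V$.
In particular, for every $w\in\Z_+^V$,
\begin{equation}\label{eq:sandwich}
\alpha_k(G,w)\le\theta_k(G,w)\le\lambda_k(G,w)\le\Psi_k(\overline G,w).
\end{equation}
\end{lemma}
\begin{proof}
If $A_1,\dots,A_k$ are disjoint stable sets, then $X=\sum_i\one_{A_i}\one_{A_i}^\top$ is feasible, so $P_k\subseteq T_k$.
For a clique $K$ and $a=(1,-\one_K)$ we have $0\le a^\top\hat Xa=k-x(K)$, so $T_k\subseteq Q_k$.
Taking $|K|=1$ shows that the constraint $x\le e$ is redundant for $k=1$.
The condition $\hat X\succeq0$ is equivalent to $X/k\succeq(x/k)(x/k)^\top$, which gives the formula for $T_k$.
Compactness and convexity are clear.
Replacing a row and the corresponding column of $X$ by zeros preserves feasibility, so $T_k$ is down-closed, as are $P_k$ and $Q_k$.
\end{proof}

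For $w=\one_S$, the four numbers in \eqref{eq:sandwich} are the unweighted parameters of $G[S]$.
Hence, $G$ is $k$-perfect if and only if \eqref{eq:sandwich} holds with equality throughout for all $w\in\{0,1\}^V$.

If $G$ is perfect, then $P_1=Q_1$ \cite{Chvatal,Fulkerson,Lovasz72}.
By Lemma~\ref{lem:basic}, it follows that
\begin{equation}\label{eq:perfect}
T_k(G)=Q_k(G)\qquad\text{for every perfect graph $G$ and every $k$.}
\end{equation}

\section{Exactness of $\theta_k(G,w)$}\label{sec:exact}
In this section, we show that if the first inequality in \eqref{eq:sandwich} is tight for all $w$, then so are the other two.
We treat the second inequality in Section~\ref{sec:facets} and the third in Section~\ref{sec:obstructions}, and we combine them in Section~\ref{sec:char}.

\subsection{Facets of $T_k(G)$}\label{sec:facets}
The nontrivial facets of the theta body are clique inequalities \cite{GLS86}; see \cite{CT} for variants of that body.
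We include a proof of the version that we need.

\begin{lemma}\label{lem:facet}
Suppose that $c^\top x\le1$ is valid for $T_1(G)$ and is tight at $n$ affinely independent points of $T_1(G)$.
Then $c=\one_K$ for a clique $K$.
\end{lemma}
\begin{proof}
Consider the SDP that maximizes $c^\top\diag(X)$ for $k=1$, without the redundant bounds on $\diag(X)$.
Its value is $1$.
The matrix $X=I/(n+1)$ is feasible with $\hat X$ positive definite, and all other constraints are linear, so Lagrange multipliers exist.
That is, there are a matrix $Z\succeq0$ of order $n+1$ and a symmetric matrix $N$ with zero diagonal and $N_{ij}\ge0$ for all nonadjacent $i,j$, such that
\begin{equation}\label{eq:lagrange}
c^\top\diag(X)+\IP{Z}{\hat X}+\IP{N}{X}=1\qquad\text{for every symmetric }X.
\end{equation}
If $X$ is optimal, then both inner products are nonnegative and therefore zero.
Thus $Z\hat X=0$, and in particular $(1,\diag(X))$ lies in the kernel of $Z$.
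By assumption, these vectors span the orthogonal complement of $a:=(1,-c)$.
Hence $Z$ is a multiple of $aa^\top$, and taking $X=0$ in \eqref{eq:lagrange} gives $Z=aa^\top$.

Comparing the coefficients of $X_{ii}$ in \eqref{eq:lagrange} now yields $c_i^2=c_i$.
Comparing those of $X_{ij}$ yields $c_ic_j=-N_{ij}\le0$ for nonadjacent $i\ne j$.
So $c$ is the indicator vector of a clique.
\end{proof}

\begin{proposition}\label{prop:polytope}
If $T_k(G)$ is a polytope, then $T_k(G)=Q_k(G)$.
\end{proposition}
\begin{proof}
The polytope $T_k$ contains $0$ and the unit vectors, so it is full-dimensional.
Let $c^\top x\le b$ define a facet that is not contained in a facet of the cube $[0,1]^V$, and let $x^\circ$ lie in its relative interior.
Then $x^\circ$ lies in the open cube, so $T_k$ and $kT_1$ coincide near $x^\circ$.
By convexity, $c^\top x\le b$ is valid for all of $kT_1$.

We have $b\ge0$.
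If $b=0$, then $c\le0$, and $c^\top x^\circ=0$ forces $c=0$, which is impossible.
We may therefore scale so that $b=k$.
By Lemma~\ref{lem:facet}, the facet is defined by $x(K)\le k$ for a clique $K$.
Thus every facet inequality of $T_k$ is valid for $Q_k$, and $Q_k\subseteq T_k$.
\end{proof}

\subsection{Minimal obstructions}\label{sec:obstructions}
We next examine the smallest weights for which the min-max equality fails.

\begin{definition}
A vector $w\in\Z_+^V$ is a \emph{$k$-obstruction} if $\alpha_k(w)<\Psi_k(w)$, while $\alpha_k(w')=\Psi_k(w')$ for all $w'\in\Z^V_+$ with $w'\le w$ and $w'\ne w$.
\end{definition}

Whenever $\alpha_k(w)<\Psi_k(w)$, there is a $k$-obstruction $w'\le w$.
The proof of part (b) below follows the idea of Fulkerson's pluperfect graph theorem \cite{Fulkerson}.

\begin{lemma}\label{lem:obstruction}
Let $w$ be a $k$-obstruction. Then
\begin{enumerate}[(a)]
\item $\Psi_k(w)=\alpha_k(w)+1$,
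\item $\lambda_k(w)>\alpha_k(w)$, and
\item $\lambda_k(w)<\Psi_k(w)$, provided that $G$ is perfect.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $w\ne0$. For each $v\in\supp w$,
\[
\alpha_k(w)+1\le\Psi_k(w)\le\Psi_k(w-\one_v)+1=\alpha_k(w-\one_v)+1\le\alpha_k(w)+1.
\]
This proves (a). Together with \eqref{eq:sandwich}, it also shows that
\begin{equation}\label{eq:drop}
\lambda_k(w-\one_v)=\alpha_k(w)\qquad\forall v\in\supp w.
\end{equation}

For (b), suppose that $\lambda_k(w)=\alpha_k(w)$, and let $y\ge0$ minimize $f_k(y,w)$.
If $d_y(v)<w_v$ for some $v$, then $\lambda_k(w-\one_v)\le f_k(y,w-\one_v)<f_k(y,w)=\alpha_k(w)$, contrary to \eqref{eq:drop}.
So $d_y\ge w$, and every stable set $A$ satisfies
\begin{equation}\label{eq:stable}
w(A)\le\sum_Ky_K\,|K\cap A\cap\supp w|\le\sum_Ky_K=\frac{\alpha_k(w)}{k}\le\alpha_1(w).
\end{equation}
Choose a clique $K$ with $y_K>0$, and put $K':=K\cap\supp w$.
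If $w(A)=\alpha_1(w)$, then \eqref{eq:stable} holds with equality, so $A$ meets $K'$.
Since the weights are integers, $w':=w-\one_{K'}$ satisfies $\alpha_1(w')\le\alpha_1(w)-1$.
Equality in \eqref{eq:stable} also gives $\alpha_k(w)=k\alpha_1(w)$.
Therefore
\[
\Psi_k(w)\le k+\Psi_k(w')=k+\alpha_k(w')\le k+k\big(\alpha_1(w)-1\big)=\alpha_k(w),
\]
a contradiction.

For (c), suppose that some $x\in Q_k$ has $w^\top x=\alpha_k(w)+1$.
By \eqref{eq:drop}, $x_v=1$ for all $v\in\supp w$.
Thus $\supp w$ contains no clique of size $k+1$.
As $G$ is perfect, $\supp w$ induces a $k$-colorable subgraph.
Then $\alpha_k(w)=w(V)\ge\Psi_k(w)$, again a contradiction.
\end{proof}

\subsection{The characterization}\label{sec:char}
For $w\in\Z_+^V$, let $G^w$ be obtained from $G$ by replacing each vertex $v$ with $w_v$ pairwise nonadjacent copies.
Copies of distinct vertices are adjacent exactly when the original vertices are.

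\begin{theorem}\label{thm:exact}
For every graph $G$ and every $k\ge1$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $\theta_k(G,w)=\alpha_k(G,w)$ for all $w\in\Z^V_+$;
\item $P_k(G)=Q_k(G)$;
\item $\alpha_k(G,w)=\Psi_k(\overline G,w)$ for all $w\in\Z_+^V$;
\item $G^w$ is $k$-perfect for all $w\in\Z_+^V$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i).
By scaling and continuity, the equality holds for all $w\in\R^V_+$.
Since $P_k$ and $T_k$ are compact, convex and down-closed, they coincide.
Hence $T_k$ is a polytope, and Proposition~\ref{prop:polytope} gives (ii).
If (ii) holds, then there is no $k$-obstruction by Lemma~\ref{lem:obstruction}(b), which is (iii).
By \eqref{eq:sandwich}, (iii) implies (i).

It remains to relate (iii) and (iv).
All copies of a vertex may receive the same color, so $\alpha_k(G^w)=\alpha_k(G,w)$.
A family of cliques of $G^w$ projects to an integer vector $y$ and covers at most $d_y(v)$ copies of each vertex $v$.
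Conversely, every integer vector $y\ge0$ lifts to a family that covers $\min\{w_v,d_y(v)\}$ copies of each $v$.
So the $k$-clique cover number of $G^w$ is $\Psi_k(\overline G,w)$.
The induced subgraphs of $G^w$ are the graphs $G^{w'}$ with $w'\le w$, and the equivalence follows.
\end{proof}

Box-perfect graphs satisfy (iv) for every $k$ \cite{Cameron}.
So does every $k$-colorable graph, which shows that the class in Theorem~\ref{thm:exact} contains imperfect graphs when $k\ge3$.

Restricting the argument to weights $0$ and $1$ gives converses of the theorem of \cite{BS}.
In parts (b) and (c) it is enough that the SDP value is an integer.

\begin{theorem}\label{thm:unweighted}
Let $G$ be a graph, and let $H$ range over its induced subgraphs.
\begin{enumerate}[(a)]
\item $G$ is $k$-perfect if and only if $\lambda_k(H)=\alpha_k(H)$ for all $H$.
\item Suppose that $k\le2$ or that $G$ is perfect. Then $G$ is $k$-perfect if and only if $\theta_k(H)$ is an integer for all $H$.
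\item $G$ is totally perfect if and only if $\theta_k(H)$ is an integer for all $k$ and all $H$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each part, necessity follows from \eqref{eq:sandwich}.
If $G$ is not $k$-perfect, then it has a $k$-obstruction $w\in\{0,1\}^V$, and Lemma~\ref{lem:obstruction}(b) proves (a).
If $G$ is also perfect, then \eqref{eq:perfect} and Lemma~\ref{lem:obstruction} give $\alpha_k(w)<\theta_k(w)<\alpha_k(w)+1$.
To finish (b) and (c), it suffices to find in every imperfect graph an induced subgraph $H$ for which neither $\theta_1(H)$ nor $\theta_2(H)$ is an integer.

By the Strong Perfect Graph Theorem \cite{SPGT}, we may take for $H$ an odd cycle of length $p\ge5$ or its complement.
Write $\alpha=\alpha(H)\ge2$ and $\omega=\omega(H)\ge2$, so that $p=\alpha\omega+1$.
In a suitable cyclic order of the vertices, the maximum stable sets are the intervals of length $\alpha$.
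Their indicator vectors are linearly independent because $\gcd(\alpha,p)=1$.
By Lemma~\ref{lem:facet}, the inequality $e^\top x/\alpha\le1$ is not valid for $T_1(H)$, so $\theta_1(H)>\alpha$.
Summing the clique inequalities over the rotations of a maximum clique gives $\theta_1(H)\le p/\omega\le\alpha+\frac12$.

Suppose that a feasible matrix $X$ attains the value $\alpha+\frac12$.
Then $H$ is an odd cycle and all edge inequalities are tight, so $\diag(X)=e/2$.
For an edge $\{i,j\}$ and $a=(1,-\one_{\{i,j\}})$ we have $a^\top\hat Xa=0$, and hence $\hat Xa=0$.
This means that $X_{hi}+X_{hj}=\frac12$ for every vertex $h$.
Going around the odd cycle gives $X_{hi}=\frac14$ for all $i$, contrary to $X_{hh}=\frac12$.

Thus $\alpha<\theta_1(H)<\alpha+\frac12$.
Averaging over rotations shows that $(\theta_1(H)/p)e\in T_1(H)$.
Twice this vector lies in the cube, so $\theta_2(H)=2\theta_1(H)$ by Lemma~\ref{lem:basic}.
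Neither number is an integer.
\end{proof}

\section{Bounded weights on totally perfect graphs}\label{sec:bounded}
For $k=1$, the min-max equality for weights in $\{0,1\}$ implies it for all weights.
This section shows that for $k\ge2$ no bounded range of weights suffices, and that the first weight outside the range can make the problem hard.

\subsection{The construction}
Fix $k\ge2$ and $W\ge1$, and put $m:=2W+2$.
Given a graph $\Gamma$, we construct a graph $G(\Gamma)$.
The vertices of $\Gamma$, called \emph{terminals}, form a stable set in $G(\Gamma)$.
Each edge $\{s,t\}$ of $\Gamma$, with its ends ordered arbitrarily, is replaced by a \emph{link} (see Figure~\ref{fig:link}) that consists of
\begin{itemize}
\item a path $s=v_0,v_1,\dots,v_m,v_{m+1}=t$ with $m$ new vertices, together with the chord $\{v_0,v_2\}$;
\item three new cliques $L$, $U$ and $R$ of size $k-1$, completely joined to $\{v_0,v_1\}$, to $\{v_1,\dots,v_m\}$ and to $\{v_m,v_{m+1}\}$, respectively.
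\end{itemize}
The maximal cliques of a link are $D:=\{v_0,v_1,v_2\}$ and the cliques of size $k+1$ given by
\[
K_0:=L\cup\{v_0,v_1\},\qquad K_i:=U\cup\{v_i,v_{i+1}\}\quad(1\le i\le m-1),\qquad K_m:=R\cup\{v_m,v_{m+1}\}.
\]
Every clique of $G(\Gamma)$ with at least two vertices lies in one of these cliques.

The chord makes the graph perfect.
If the vertices of $L$, $U$ and $R$ are heavy, then the link imposes the vertex cover constraints of an odd path.
If those of $U$ are light, then deleting one of them is cheaper than covering the path.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\foreach \i in {0,...,5} \node (v\i) at (1.8*\i,0) {$v_{\i}$};
\node[fill=gray!20] (L) at (0.9,-1.5) {$L$};
\node[fill=gray!20] (U) at (4.5,-1.5) {$U$};
\node[fill=gray!20] (R) at (8.1,-1.5) {$R$};
\draw (v0)--(v1)--(v2)--(v3)--(v4)--(v5) (v0)--(L)--(v1) (v4)--(R)--(v5);
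\foreach \i in {1,...,4} \draw (U)--(v\i);
\draw (v0) to[bend left=40] (v2);
\end{tikzpicture}
\caption{A link for $W=1$, with terminals $v_0$ and $v_5$. Shaded nodes are cliques of size $k-1$.}
\label{fig:link}
\end{figure}

\begin{lemma}\label{lem:isperfect}
The graph $G(\Gamma)$ is perfect.
\end{lemma}
\begin{proof}
Replacing a vertex by a clique preserves perfection \cite{Lovasz72}, so we may assume that $k=2$ and $U=\{u\}$.
Give color $1$ to the terminals and to $u$.
Give color $2$ to $v_1,v_3,\dots,v_{m-1}$ and $R$, and color $3$ to $v_2,v_4,\dots,v_m$ and $L$.
This is a proper $3$-coloring.
It therefore suffices to exclude induced odd cycles of length at least five, since triangle-free induced subgraphs are then bipartite.

In the order $K_0,D,K_1,\dots,K_m$, the cliques containing a given vertex of the link are consecutive.
So a link is an interval graph, and it contains no induced cycle of length at least four.
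Every such cycle in $G(\Gamma)$ is thus a concatenation of induced paths, each joining the two terminals of a link.
These paths are $v_0v_1uv_mv_{m+1}$, $v_0v_2uv_mv_{m+1}$ and $v_0v_2v_3\cdots v_{m+1}$.
Their lengths are $4$, $4$ and $m$, so the cycle is even.
\end{proof}

\subsection{Weights at most $W$}
Let $M$ be the incidence matrix whose rows are the cliques $D,K_0,\dots,K_m$ of all links and whose columns are the vertices of $G(\Gamma)$.
We show that for small weights some optimal dual solution is supported on a totally unimodular submatrix of $M$.
This is the method of local unimodularity of Hoffman and Oppenheim~\cite{HO}.

\begin{lemma}\label{lem:TU}
Let $M'$ be a submatrix of $M$ that omits, in each link, one of the rows $K_1,\dots,K_{m-1}$ or one of the columns $v_1,\dots,v_m$.
Then $M'$ is totally unimodular.
\end{lemma}
\begin{proof}
We use the criterion of Ghouila-Houri \cite[Theorem~19.3]{Schrijver}.
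Given a set $S$ of columns of $M'$, we must assign signs to $S$ so that every row of $M'$ has signed sum in $\{0,\pm1\}$.
Signs given to vertices outside $S$ are ignored.
All terminals get the sign $+$, after which the links can be treated separately.

The columns within each of $L$, $U$ and $R$ are identical and can be cancelled in pairs.
So we may assume that $S$ has at most one vertex in each of these sets.
In both cases below, $v_m$ gets the sign $-$, and $v_1$ gets the sign $-$ whenever $v_0,v_1\in S$.
The path vertices then contribute $0$ or $\pm1$ to each of $K_0$ and $K_m$.
A vertex of $L$ or $R$ lies in no other row and can be signed last.
It remains to handle the rows $D$ and $K_1,\dots,K_{m-1}$.

Suppose first that $S$ contains a vertex $u\in U$.
Give $u$ the sign $+$ and $v_2,\dots,v_m$ the sign $-$.
Give $v_1$ the sign $+$ if $v_0\notin S$ and $v_2\in S$, and the sign $-$ otherwise.
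Each of the rows in question has at most three vertices in $S$, and both signs occur whenever it has at least two.

Suppose now that $S\cap U=\emptyset$.
Choose $j\in\{1,\dots,m-1\}$ such that the row $K_j$ is omitted or one of $v_j,v_{j+1}$ is not in $S$.
Then $K_j$ imposes no condition.
Sign $v_{j+1},\dots,v_m$ alternately, ending with $-$.
Sign $v_1,\dots,v_j$ alternately, starting with $-$ if $v_0,v_1\in S$ and with $+$ otherwise.
This handles the rows $K_i$ with $i\ne j$.
If $v_0,v_1\in S$, then their signs cancel in $D$.
Otherwise, $S$ contains at most one of $v_0,v_1$, and its sign is $+$.
In that case $v_2$ has the sign $-$, by alternation if $j\ge2$ and because $m$ is even if $j=1$.
So the row $D$ is handled as well.
\end{proof}

\begin{proposition}\label{prop:small}
In $G(\Gamma)$, we have $\alpha_\ell(w)=\Psi_\ell(w)$ for every $\ell\ge1$ and every $w\in\{0,\dots,W\}^V$.
\end{proposition}
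\begin{proof}
For $\ell=1$ this follows from Lemma~\ref{lem:isperfect} and Theorem~\ref{thm:exact}, since $P_1=Q_1$.
Let $\ell\ge2$.
In minimizing $f_\ell(y,w)$, cliques of size one can be dropped and all other cliques can be enlarged to maximal ones.
We therefore consider only vectors $y\ge0$ indexed by the rows of $M$.
Among the minimizers, choose one for which the sum of $y_{K_1}$ over all links is smallest.

We claim that in each link, one of $y_{K_1},\dots,y_{K_{m-1}}$ or one of $w_{v_1},\dots,w_{v_m}$ is zero.
Suppose that all these numbers are positive in some link, and put $Y:=\sum_{i=1}^{m-1}y_{K_i}$.
Note that $d_y(u)=Y$ for all $u\in U$.

If $Y>W$, decrease $y_{K_1}$ by a small $\varepsilon>0$.
The first term of $f_\ell$ drops by $\ell\varepsilon$.
The terms of the vertices in $U$ remain zero, and those of $v_1$ and $v_2$ grow by at most $\varepsilon$ each.
So $f_\ell$ does not increase, contrary to the choice of $y$.

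If $Y\le W$, consider the $W$ vertices $v_3,v_5,\dots,v_{m-1}$.
Each of $K_2,\dots,K_{m-1}$ contains exactly one of them, and no other row contains any.
Hence
\[
d_y(v_3)+d_y(v_5)+\dots+d_y(v_{m-1})=Y-y_{K_1}<W,
\]
and $d_y(v_i)<1\le w_{v_i}$ for some odd $i\ge3$.
Decrease $y$ by a small $\varepsilon>0$ on $K_1,K_3,\dots,K_{i-2}$, and increase it by $\varepsilon$ on $K_2,K_4,\dots,K_{i-1}$.
This preserves $\sum_Ky_K$ and changes $d_y$ only at $v_1$ and $v_i$.
The term of $v_1$ grows by at most $\varepsilon$, and the term of $v_i$ drops by $\varepsilon$.
This again contradicts the choice of $y$, and the claim follows.

By the claim and Lemma~\ref{lem:TU}, the submatrix $M'$ with rows $\supp y$ and columns $\supp w$ is totally unimodular.
The linear program
\[
\min\big\{\ell\,e^\top y'+e^\top z:\ (M')^\top y'+z\ge w|_{\supp w},\ y'\ge0,\ z\ge0\big\}
\]
therefore has an integer optimal solution, and its value is at most $f_\ell(y,w)=\lambda_\ell(w)$.
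Thus $\Psi_\ell(w)=\lambda_\ell(w)$ for every $w\in\{0,\dots,W\}^V$.
By Lemma~\ref{lem:obstruction}(c), none of these vectors is an $\ell$-obstruction, which proves the proposition.
\end{proof}

\subsection{The weight $W+1$}
Let $w^*$ assign the weight $W+1$ to all vertices of the sets $L$, $U$ and $R$, and the weight $1$ to all other vertices.
Let $\tau(\Gamma)$ be the minimum size of a vertex cover of $\Gamma$.

\begin{proposition}\label{prop:large}
In $G(\Gamma)$, we have $w^*(V)-\alpha_k(w^*)=(W+1)|E(\Gamma)|+\tau(\Gamma)$.
\end{proposition}
\begin{proof}
Since $G(\Gamma)$ is perfect, the left-hand side is the minimum weight of a set $S$ that meets all cliques of size $k+1$.
Start with a minimum vertex cover of $\Gamma$.
In each link, add $v_2,v_4,\dots,v_m$ if the cover contains $v_0$, and add $v_1,v_3,\dots,v_{m-1}$ otherwise.
The resulting set meets every edge of every path, and hence all cliques $D,K_0,\dots,K_m$.
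This proves ``$\le$''.

Conversely, let $S$ meet all cliques of size $k+1$, and let $S'$ be the set of its nonterminal vertices in a given link.
In order to meet $K_1,K_3,\dots,K_{m-1}$, the set $S'$ must contain a vertex of $U$ or $W+1$ path vertices.
So $w^*(S')\ge W+1$.

Suppose that equality holds and that $S$ contains neither terminal of the link.
If $S'$ is a single vertex of $U$, then $S$ misses $K_0$.
Otherwise, $S'$ consists of $W+1$ path vertices, and $S$ misses one of the $W+2$ cliques $K_0,K_2,\dots,K_m$.
Hence $w^*(S')\ge W+2$ in every link without a terminal in $S$.
Take the terminals in $S$ and add one terminal from each such link.
This gives a vertex cover of $\Gamma$ of size at most $w^*(S)-(W+1)|E(\Gamma)|$.
\end{proof}

For example, let $\Gamma$ be a triangle.
The vector that equals $1$ on the sets $L$, $U$, $R$ and $\frac12$ elsewhere lies in $Q_k=T_k$.
It shows that $\theta_k(w^*)\ge\alpha_k(w^*)+\frac12$.

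A \emph{semidefinite lift of order $d$} of a polytope is an affine section of the cone of $d\times d$ positive semidefinite matrices that has the polytope as a linear image.
We can now state the main result of this section.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and $W\ge1$. The graphs $G=G(\Gamma)$ are totally perfect and have the following properties.
\begin{enumerate}[(a)]
\item $\alpha_\ell(G,w)=\theta_\ell(G,w)=\Psi_\ell(\overline G,w)$ for all $\ell\ge1$ and all $w\in\{0,\dots,W\}^V$.
\item Computing $\alpha_k(G,w)$ for $w\in\{1,W+1\}^V$ is APX-hard, even when $G$ has bounded degree.
\item There is a $\delta>0$ such that, for infinitely many of these graphs, every semidefinite lift of $P_k(G)$ has order at least $2^{n^\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Total perfection and (a) follow from Proposition~\ref{prop:small} and \eqref{eq:sandwich}.

Vertex cover is APX-hard on cubic graphs \cite{AK}.
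If $\Gamma$ is cubic, then $G(\Gamma)$ has bounded degree, $w^*(V)=O(|V(\Gamma)|)$ and $\tau(\Gamma)\ge|V(\Gamma)|/2$.
By Proposition~\ref{prop:large}, an approximation of $\alpha_k(w^*)$ with relative error $\varepsilon$ gives one of $\tau(\Gamma)$ with relative error $O(\varepsilon)$.
This proves (b).

For (c), consider the face of $P_k(G)$ on which $x=1$ on all sets $L$, $U$ and $R$.
Its vertices correspond to the sets of terminals and path vertices that contain no edge $\{v_i,v_{i+1}\}$ of any link.
Pass to the smaller face on which $x_{v_i}+x_{v_{i+1}}=1$ for $0\le i\le m-1$ in every link.
There $x_{v_m}=x_{v_0}$, so the remaining condition of a link reads $x_s+x_t\le1$.
Hence this face projects onto $P_1(\Gamma)$, and a lift of $P_k(G)$ gives a lift of $P_1(\Gamma)$ of the same order.

Lee, Raghavendra and Steurer~\cite{LRS} proved that, for some $\delta'>0$ and infinitely many $q$, there is a graph $\Gamma$ on $q$ vertices for which every semidefinite lift of $P_1(\Gamma)$ has order at least $2^{q^{\delta'}}$.
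Since $G(\Gamma)$ has $O(q^2)$ vertices, (c) follows.
\end{proof}

\section{The uncolored weight in $k$-perfect graphs}\label{sec:gap}
The number $w(V)-\alpha_k(G,w)$ is the minimum weight that a partial $k$-coloring leaves uncolored, and $w(V)-\theta_k(G,w)$ is a lower bound on it.
In this section, we determine the quality of this bound on $k$-perfect graphs.

\subsection{The chromatic number of $k$-perfect graphs}
The following theorem is proved by adapting Gasparian's proof of the perfect graph theorem \cite{Gasparian}.

\begin{theorem}\label{thm:chi}
Every $k$-perfect graph $G$ satisfies $\chi(G)\le\max\{\omega(G),k\}$.
\end{theorem}
\begin{proof}
Let $G$ be a counterexample with the fewest vertices, and write $\alpha=\alpha(G)$ and $\omega=\omega(G)$.
If $\omega\le k$, then $e\in Q_k$, so $\alpha_k(G)=\lambda_k(G)=n$ and $G$ is $k$-colorable.
Hence $\chi(G)>\omega>k$.
Since $(k/\omega)e\in Q_k$, we have $k\alpha\ge\alpha_k(G)=\lambda_k(G)\ge kn/\omega$, that is, $n\le\alpha\omega$.

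Every stable set $A$ is disjoint from some clique of size $\omega$.
Indeed, if $A\ne\emptyset$, then $\chi(G-A)\ge\omega>k$, and minimality gives $\omega(G-A)\ge\omega$.

Let $A_0$ be a maximum stable set.
For each $v\in A_0$, minimality gives a partition of $V\setminus\{v\}$ into $\omega$ stable sets.
List all these sets as $A_1,\dots,A_{\alpha\omega}$.
A clique of size $\omega$ that misses $A_0$ meets all of $A_1,\dots,A_{\alpha\omega}$.
If instead it contains $v\in A_0$, then it misses exactly one set of the partition belonging to $v$ and meets all other sets.
In both cases it misses exactly one of $A_0,\dots,A_{\alpha\omega}$.

For each $i$, choose a clique $C_i$ of size $\omega$ that is disjoint from $A_i$.
The matrix with entries $\one_{A_i}^\top\one_{C_j}$ is $J-I$, which has rank $\alpha\omega+1$.
Hence $n\ge\alpha\omega+1$, a contradiction.
\end{proof}

\subsection{The worst-case ratio}
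The upper bound below extends the factor that Fiorini et al.~\cite{Fiorini} obtained for perfect graphs.
It combines Theorem~\ref{thm:chi} with threshold rounding and Lov\'asz's rounding for partite hypergraphs \cite{Lovasz75}.
The lower bound embeds arbitrary partite hypergraphs into $k$-perfect graphs, and then uses a weighted form of the examples of Aharoni, Holzman and Krivelevich~\cite{AHK}.

\begin{theorem}\label{thm:gap}
Let $G$ be $k$-perfect and let $w\in\R_+^V$. Then
\[
w(V)-\theta_k(G,w)\ \le\ w(V)-\alpha_k(G,w)\ \le\ \frac{k+2}{2}\big(w(V)-\theta_k(G,w)\big).
\]
For $k\ge3$, the factor $(k+2)/2$ cannot be replaced by any number smaller than $(k-1)/2$, even for graphs that are both perfect and $k$-perfect.
\end{theorem}
\begin{proof}
The first inequality follows from $P_k\subseteq T_k$.
For the second, let $x\in T_k$ be optimal and put $z:=e-x\ge0$.
Then $z(K)\ge|K|-k$ for every clique $K$.
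Let $S_0:=\{v:z_v\ge2/(k+2)\}$.
The graph $G-S_0$ has no clique of size $k+2$.
By Theorem~\ref{thm:chi}, its vertices can be partitioned into stable sets $V_1,\dots,V_{k+1}$.

There are random variables $\xi_1,\dots,\xi_{k+1}$, each uniform on $[0,1]$, whose sum is always $(k+1)/2$.
To see this, let $\xi$ be uniform on $[0,1)$ and use pairs $(\xi,1-\xi)$.
If $k+1$ is odd, use in addition one triple $(\xi,\{\xi+\frac12\},1-\{2\xi\})$, where braces denote the fractional part.
Let $S_1$ consist of the vertices $v\in V_i$ with $\frac{k+1}{2}z_v\ge\xi_i$, for all $i$.

A clique $K$ of size $k+1$ in $G-S_0$ has one vertex in each $V_i$ and satisfies $z(K)\ge1$, so it meets $S_1$.
By Theorem~\ref{thm:chi}, the graph $G-S_0-S_1$ is $k$-colorable.
Moreover,
\[
w(S_0)+\mathbb E\,w(S_1)\le\frac{k+2}{2}\sum_{v\in S_0}w_vz_v+\frac{k+1}{2}\sum_{v\notin S_0}w_vz_v\le\frac{k+2}{2}\,w^\top z,
\]
which proves the upper bound.

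For the lower bound, put $r:=k-1$.
Let $\mathcal H$ be a vertex-weighted hypergraph with parts $B_1,\dots,B_r$, in which every edge has one vertex in each part.
Start with the complete $r$-partite graph on these parts.
For every edge $h$ of $\mathcal H$, add a vertex $c_h$ adjacent to exactly the vertices of $h$.
Finally, add a vertex $a$ adjacent to all other vertices.
Adding a vertex whose neighborhood is a clique, or a vertex adjacent to all others, preserves perfection.
So the resulting graph $G$ is perfect.

The cliques of $G$ with more than $k$ vertices are the sets $h\cup\{c_h,a\}$.
They have size $k+1$ and all contain $a$.
Consider an induced subgraph on $p$ vertices.
If it contains none of these cliques, then it is $k$-colorable.
Otherwise, deleting $a$ gives $\alpha_k\ge p-1$, and using one such clique gives $\Psi_k\le p-1$.
Hence $G$ is $k$-perfect.

Keep the weights of $\mathcal H$, and give $a$ and each $c_h$ the total weight of $\mathcal H$.
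Then $w(V)-\alpha_k(G,w)$ is the minimum weight of a vertex cover of $\mathcal H$.
If $z\le e$ is a fractional vertex cover of $\mathcal H$, extended by zeros, then $e-z\in Q_k=T_k$ by \eqref{eq:perfect}.
Thus $w(V)-\theta_k(G,w)\le w^\top z$.

Now let each $B_i$ be a copy of $\{0,1,\dots,N\}$, and let the edges be the tuples $(j_1,\dots,j_r)$ with $\sum_ij_i\ge rN/2$.
Give the vertices labeled $0$ the weight $rN$, and all others the weight $1$.
Assigning $2j/(rN)$ to the label $j$ yields a fractional vertex cover of weight $N+1$.
Consider a vertex cover that uses no label $0$, and let $j_i$ be the largest label in $B_i$ outside the cover.
Then $\sum_ij_i<rN/2$, so the cover has weight at least $\sum_i(N-j_i)>rN/2$.
A cover that uses a label $0$ has weight at least $rN$.
The ratio therefore exceeds $rN/(2N+2)$, which tends to $(k-1)/2$ as $N\to\infty$.
\end{proof}

The embedding also limits all other efficiently computable bounds.
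Guruswami, Sachdeva and Saket~\cite{GSS} proved that, for $r\ge4$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate the minimum weight of a vertex cover in an $r$-uniform $r$-partite hypergraph with given parts within a factor $\frac r2-1+\frac1{2r}-\varepsilon$.
Hence, for every fixed $k\ge6$, it is $\mathcal{NP}$-hard to approximate $w(V)-\alpha_k(G,w)$ on $k$-perfect graphs within a factor $(k-3)/2$.

\section{Conclusion}\label{sec:conclusion}
We showed that $\theta_k$ solves the weighted M$k$CS problem precisely on the graphs that satisfy the weighted Greene--Kleitman equality.
For $k=1$ these are the perfect graphs.
For $k\ge2$ they form a proper subclass of the $k$-perfect graphs, and the problem can pass from being solved by $\theta_k$ to being APX-hard when the largest weight grows by one.
On $k$-perfect graphs, $\theta_k$ still estimates the uncolored weight within a factor $k/2+O(1)$.
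Unless $\mathcal P=\mathcal{NP}$, no polynomial-time bound improves this factor by more than an additive constant.

We leave three questions open.
First, we do not know whether $\theta_k(H)=\alpha_k(H)$ for all induced subgraphs $H$ implies $k$-perfection when $k\ge3$.
By Theorem~\ref{thm:unweighted}, a counterexample would have to be imperfect.
Second, the best factor in Theorem~\ref{thm:gap} is only determined up to an additive $3/2$.
Third, we do not know whether the ratio $\theta_k(G,w)/\alpha_k(G,w)$ is bounded on $k$-perfect graphs for fixed $k\ge3$.

\end{document}
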